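# Melting of spin-glass states by synaptic depression and rotation of spurious states in an associative memory model at small extensive load

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic associative memory model with synaptic depression when it stores $p=\alpha N$ uncorrelated patterns, with $\alpha>0$ fixed and sufficiently small. Let $\tau$ be the recovery time, $U$ the release fraction, and $\gamma=\tau U$.

We prove that depression destroys spin-glass order at every positive temperature if $\gamma\tau>2(1+\gamma)^3$. With overwhelming probability, from any initial state and up to exponentially long times, no direction spread over many patterns keeps a macroscopic positive overlap with the network for more than $O(\log(1/\alpha))$ steps. The constant 2 cannot be lowered.

For temperature $T<1$ and weak, slow depression ($\gamma\tau$ fixed, $\tau$ large), we identify the motion that replaces the frozen state. While every single overlap stays small, the network approximately rotates on a circle with period $2\pi/\sqrt{U/2-\tau^{-2}}$ if $\gamma\tau>2$, and it does not rotate otherwise. If the initial state is independent of the patterns, the overlaps are small at every fixed time as $N\to\infty$. In contrast, a cued memory stays at rest for an exponentially long time when the temperature is low, or when $T<1$ and depression is weak.

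## 1 Introduction

An associative memory model stores patterns as attractors [1]. When the number of patterns is proportional to the number of neurons, it also has spin-glass states, which have no macroscopic overlap with any pattern [2]. A network that fails to recall settles in such a state, so coming to rest does not signal success.

Synaptic depression [3] can destabilize attractors and cause switching among them [4]. Otsubo, Nagata, Oizumi and Okada [5] located the unstable phase for finitely many patterns and found three kinds of oscillation in it. They left the case $p\propto N$ for future work. The storage capacity in that case has been computed by non-rigorous methods [6, 7].

Murata, Otsubo, Nagata and Okada [8] then observed in simulations that, at extensive load, depression leaves memory states at rest but makes spurious states move on a circle in a plane. To our knowledge, this observation has not been proved, and neither its threshold nor its period has been derived.

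There are related predictions for other models. Asymmetric couplings are expected to suppress spin-glass states [9, 10]. Garcia Lorenzana *et al.* [11] found a rotating phase in two non-reciprocally coupled spherical spin glasses, and traced it to an extensive number of unstable modes. Dynamical mean-field theories exist for associative networks with plasticity or adaptation [12, 13]. These results are not rigorous. In continuous attractor networks, adaptation sets a bump in motion above a threshold [14], and our reduced equations have the same character.

In this paper, we treat the stochastic binary network of [5] directly, for uncorrelated patterns at sufficiently small positive load. We prove that spin-glass order is impossible when $\gamma\tau>2(1+\gamma)^3$. This result covers all positive temperatures and all initial states, including spin-glass ground states. For weak, slow depression and $T<1$, we prove that the spurious states rotate, and we determine the threshold and the period.

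The proof follows the thermal noise produced in a single time step. At extensive load this noise has macroscopic size, and its later effect obeys a scalar linear recursion. Every spread-out projection of the state obeys the same recursion. If such a projection stayed positive, a Sturm-type comparison would force the noise to grow without bound. Noise-driven escape from unstable states is a classical idea [15], and uniform estimates over network states go back to Newman [16].

Section 2 defines the model. Section 3 derives the macroscopic equation and an instability criterion. The theorems are in §4, and §5 discusses their scope. Three supporting proofs are in the appendices.

## 2 Model

The network has $N$ neurons $s_i(t)\in\{0,1\}$ with synaptic resources $x_i(t)$. They are updated synchronously, as in [5]:

$$\mathrm{Prob}[s_i(t+1)=1]=g(h_i(t)),\qquad g(h)=\tfrac12(1+\tanh\beta h),\qquad \beta=1/T, \tag{1}$$

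$$h_i(t)=\sum_{j\ne i}J_{ij}y_j(t),\qquad y_j=2s_jx_j-1,\qquad J_{ij}=\frac1N\,\xi_i\cdot\xi_j, \tag{2}$$

$$x_i(t+1)=x_i(t)+\frac{1-x_i(t)}{\tau}-Ux_i(t)s_i(t). \tag{3}$$

The vectors $\xi_i=(\xi_i^1,\dots,\xi_i^p)$ are independent and uniform on $\{-1,1\}^p$, with $p=\lfloor\alpha N\rfloor$. This is the case $b=0$ of [5]. We write $\Xi$ for the $N\times p$ matrix with rows $\xi_i$, and set

$$\gamma=\tau U,\qquad \rho=1-1/\tau,\qquad \rho_1=\rho-U=1-(1+\gamma)/\tau .$$

We assume $\tau>1$, $U>0$ and $\rho_1>0$. The interval $[1/(1+\gamma),1]$ is then invariant under (3), and we take all $x_i(0)$ in it. Otherwise the initial state is arbitrary and may depend on the patterns.

We realize (1) as $s_i(t+1)=\mathbf 1\{\theta_i(t)\le h_i(t)\}$. The thresholds $\theta_i(t)$ have distribution function $g$. They are independent of one another, of the patterns and of the initial state.

The overlap vector and its synaptic counterpart are

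$$M(t)=\frac1N\sum_i(2s_i(t)-1)\,\xi_i,\qquad a(t)=\frac1N\sum_iy_i(t)\,\xi_i . \tag{4}$$

By (2), $|h_i(t)-\xi_i\cdot a(t)|\le\alpha$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute coordinate. In a spin-glass state, $|M|$ is of order one while $\|M\|_\infty$ is small.

Probabilities refer to both the patterns and the thresholds. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cN}$ for large $N$, where $c>0$ may depend on all parameters, including $\alpha$. By a union bound, the estimates below that hold w.o.p. at each time hold w.o.p. at all times up to $e^{\chi N}$, for some $\chi>0$.

## 3 Analysis

In this section $\beta,\tau,U$ are fixed and $\alpha$ is small. Constants $c,C$ do not depend on $\alpha$ or $N$. The notation $\tilde O(\alpha^u)$ means a bound $C\alpha^u\log^C(1/\alpha)$.

### 3.1 Mean-field analysis

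Let $\ell=\lceil2\tau\log(1/\alpha)\rceil$, so that $\rho^\ell\le\alpha^2$. For $m=(m_0,\dots,m_\ell)\in[0,1]^{\ell+1}$, define

$$X_\ell=1,\qquad X_{k-1}=(\rho-Um_k)X_k+1/\tau,\qquad Y(m)=2m_0X_0-1. \tag{5}$$

All $X_k$ lie in $[1/(1+\gamma),1]$. If $m_k=s_i(t+1-k)$ for every $k$, then $|y_i(t+1)-Y(m)|\le2\alpha^2$.

The function $Y$ is affine in each variable. This is the reason for the decoupling used in [5, 17]. Its derivatives are

$$\partial_0Y=2X_0,\qquad \partial_kY=-2Um_0X_k\prod_{j=1}^{k-1}(\rho-Um_j)\quad(k\ge1). \tag{6}$$

A *history* is a list $\mathbf a=(a_0,\dots,a_\ell)$ of vectors in $\mathbb R^p$ with $|a_k|\le2$. We put $\|\mathbf a\|=\max_k|a_k|$. Let $\eta$ be uniform on $\{-1,1\}^p$, let $m_k=g(\eta\cdot a_k)$, and define

$$\Phi(\mathbf a)=\mathbb E[\eta\,Y(m)],\qquad K_k(\mathbf a)=\mathbb E[g'(\eta\cdot a_k)\,\partial_kY(m)]. \tag{7}$$

We also use

$$\Phi_0(a)=\mathbb E[\eta\tanh(\beta\,\eta\cdot a)],\qquad A(a)=2\,\mathbb E\,g'(\eta\cdot a)\in(0,\beta].$$

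The symmetry $\eta\to-\eta$ gives $\mathbb E[g(\eta\cdot a)g'(\eta\cdot a')]=A(a')/4$. Hence (6) implies

$$0<K_0\le A(a_0),\qquad \frac{U\rho_1^{k-1}}{2(1+\gamma)}A(a_k)\le-K_k\le\frac U2\rho^{k-1}A(a_k)\quad(1\le k\le\ell). \tag{8}$$

Thus the present input acts with a positive sign, and every past input acts with a negative sign.

**Lemma 1.** *The following hold with constants that depend only on $\beta$ and an upper bound for $\gamma$.*

*(a) $|\Phi(\mathbf a)-\Phi(\mathbf a')|+\sum_k|K_k(\mathbf a)-K_k(\mathbf a')|\le C\|\mathbf a-\mathbf a'\|$.*

*(b) The remainder $R=\Phi(\mathbf a)-\sum_kK_k(\mathbf a)a_k$ satisfies $|R^\mu|\le\sum_kc_k|a_k^\mu|^3$, where $c_k\ge0$ and $\sum_kc_k\le C$. Consequently, for every $v\in\mathbb R^p$,*

$$|v\cdot R|\le C\|v\|_\infty,\qquad |R|\le C\max_k\|a_k\|_\infty^2 . \tag{9}$$

*The same bounds hold for $\Phi_0(a)-A(a)a$.*

*Proof.* A derivative of $Y$ in distinct variables $1\le k_1<\dots<k_j$, and possibly also in $m_0$, is bounded by $2U^j\rho^{k_j-j}$. These bounds sum to at most $2\gamma^j$. Put $F(h_0,\dots,h_\ell)=Y(g(h_0),\dots,g(h_\ell))$. It follows that the suprema of all partial derivatives of $F$ of orders one to three have sum at most $C$.

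Part (a) now follows from Bessel's inequality $|\mathbb E[\eta Z]|^2\le\mathbb EZ^2$ and the identity $\mathbb E(\eta\cdot a)^2=|a|^2$.

For (b), let $\varphi(z)$ be the expectation of $F(\eta\cdot a_0,\dots,\eta\cdot a_\ell)$ with $\eta^\mu$ replaced by the real number $z$. Then

$$R^\mu=\tfrac12[\varphi(1)-\varphi(-1)]-\tfrac12[\varphi'(1)+\varphi'(-1)],$$

so $|R^\mu|\le\sup|\varphi'''|$. Apply the bound on third derivatives together with $|xyz|\le(|x|^3+|y|^3+|z|^3)/3$. The proof for $\Phi_0$ is the same. ∎

### 3.2 Macroscopic dynamical equation

For $t\ge\ell$ and any history $\mathbf a$, put

$$b_{ik}=\mathbf 1\{\theta_i(t-k)\le\xi_i\cdot a_k\},\qquad W_t(\mathbf a)=\frac1N\sum_iY(b_{i0},\dots,b_{i\ell})\,\xi_i-\Phi(\mathbf a). \tag{10}$$

For a deterministic history, $W_t(\mathbf a)$ has mean zero, since $Y$ is affine in each variable. The actual history depends on the patterns and the thresholds, so we need bounds that are uniform in $\mathbf a$.

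**Lemma 2.** *Fix $t\ge\ell$. W.o.p., $\|\Xi\|\le2\sqrt N$, and the following hold for all histories simultaneously.*

*(a) $|W_t(\mathbf a)|=\tilde O(\alpha^{1/2})$. If $\|\mathbf a-\mathbf a'\|\le\alpha^{0.4}$, then $|W_t(\mathbf a)-W_t(\mathbf a')|=\tilde O(\alpha^{0.6})$.*

*(b) If $|h_i(t-k)-\xi_i\cdot a_k|\le\alpha$ for all $i$ and $k$, then*

$$a(t+1)=\Phi(\mathbf a)+W_t(\mathbf a)+\tilde O(\alpha),\qquad M(t+1)=\Phi_0(a_0)+\tilde O(\alpha^{1/2}).$$

*(c) Put $m^{ik}_j=g(\xi_i\cdot a_j)$ for $j\le k$ and $m^{ik}_j=b_{ij}$ for $j>k$. For each $k\le\ell$,*

$$\frac1N\sum_ig'(\xi_i\cdot a_k)\,\partial_kY(m^{ik})=K_k(\mathbf a)+\tilde O(\alpha^{1/2}).$$

The proof is in Appendix A. The bound on $\Xi$ gives $|a(t)|,|M(t)|\le2$. Hence $\mathbf a(t)=(a(t),\dots,a(t-\ell))$ is a history, and part (b) applies to it. Write $K_k(t)=K_k(\mathbf a(t))$, with $K_k(t)=0$ for $k>\ell$. We obtain

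$$a(t+1)=\sum_kK_k(t)\,a(t-k)+R(\mathbf a(t))+\tilde O(\alpha^{1/2}). \tag{11}$$

### 3.3 Stability analysis of macroscopic trajectories

The error in (11) is as large as the thermal noise, so (11) alone cannot show that the network leaves an unstable state. We therefore project the trajectory onto the noise of one time step.

**Lemma 3.** *There is $c_*>0$ with the following property. Fix $t_0\ge\ell$. W.o.p., there is a sequence with $G_t=0$ for $t<0$, $G_0=1$ and $|G_t|\le C\alpha^{-1/2}$, such that*

$$G_{t+1}=\sum_kK_k(t_0+t)\,G_{t-k}+E_t\qquad(0\le t\le1/\alpha). \tag{12}$$

*Here $E_t=\tilde O(1)$ for all these $t$, and $E_t=\tilde O(\alpha^{0.1})$ for $t\le c_*\log(1/\alpha)$.*

*Proof.* Shift time so that $t_0=0$. Let $\mathcal F$ be generated by the patterns, the initial state and the thresholds at negative times. Then $a(t)$ is $\mathcal F$-measurable for $t\le0$. We work on the event $\|\Xi\|\le2\sqrt N$ and define

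$$\zeta_i=\mathbf 1\{\theta_i(0)\le\xi_i\cdot a(0)\}-g(\xi_i\cdot a(0)),\qquad \psi=\frac{2\beta}{\alpha N}\sum_i\zeta_i\xi_i .$$

For $t\ge1$, set $G_t=\psi\cdot a(t)$. We use two facts, both obtained by conditioning on $\mathcal F$.

(F1) If $w$ is $\mathcal F$-measurable and $|w|\le4$, then $|\psi\cdot w|\le\alpha$ w.o.p., by Hoeffding's inequality. In particular, $\|\psi\|_\infty\le\alpha$ w.o.p.

(F2) If the pairs $(\zeta_i,\zeta_i')$ are bounded, and conditionally independent and centered, then w.o.p.

$$\psi\cdot\frac1N\sum_i\zeta_i'\xi_i=\frac{2\beta}N\sum_i\mathbb E[\zeta_i\zeta_i'\mid\mathcal F]+O(\alpha).$$

To prove (F2), apply the Hanson–Wright inequality (Appendix A) to $\zeta+\zeta'$ and $\zeta-\zeta'$ with $Q=\Xi\Xi^{\mathsf T}/N^2$. This matrix has diagonal entries $p/N^2$, operator norm at most $4/N$, and squared Hilbert–Schmidt norm at most $16/N$.

Taking $\zeta'=\zeta$ in (F2) gives $|\psi|\le C\alpha^{-1/2}$, and hence the bound on $G_t$.

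Now take the inner product of Lemma 2(b) with $\psi$. By (9) and (F1), the remainder $R$ and the terms $a(t-k)$ with $t-k\le0$ contribute $O(\alpha)$. Thus (12) holds with

$$E_t=\psi\cdot W_t(\mathbf a(t))-K_t(t)+\tilde O(\alpha^{1/2}).$$

Lemma 2(a) gives $E_t=\tilde O(1)$.

For the finer estimate, define an $\mathcal F$-measurable prediction by $\hat a(t)=a(t)$ for $t\le0$ and $\hat a(t+1)=\Phi(\hat{\mathbf a}(t))$ for $t\ge0$. Since $|\Phi|\le1$, each $\hat{\mathbf a}(t)$ is a history. Lemmas 1 and 2 give $|a(t)-\hat a(t)|\le C^t\tilde O(\alpha^{1/2})$. Choose $c_*$ so small that, for $t\le c_*\log(1/\alpha)$, this is at most $\alpha^{0.4}$ and $t\le\ell$. For such $t$, Lemma 2(a) gives

$$\psi\cdot W_t(\mathbf a(t))=\psi\cdot W_t(\hat{\mathbf a}(t))+\tilde O(\alpha^{0.1}).$$

Let $Y_i$ be the value of $Y$ in (10) for the history $\hat{\mathbf a}(t)$. Apply (F2) to $\zeta_i'=Y_i-\mathbb E[Y_i\mid\mathcal F]$, and apply (F1) to the remaining, $\mathcal F$-measurable part of $W_t$.

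The bit $b_{it}$ equals $\zeta_i+g(\xi_i\cdot a(0))$. The bits $b_{ij}$ with $j>t$ are $\mathcal F$-measurable, and those with $j\le t$ are conditionally independent. Since $g'=2\beta g(1-g)$,

$$2\beta\,\mathbb E[\zeta_iY_i\mid\mathcal F]=g'(\xi_i\cdot a(0))\,\partial_tY(m^{it}).$$

By Lemmas 2(c) and 1(a), the average over $i$ is $K_t(t)+\tilde O(\alpha^{0.4})$. Hence $E_t=\tilde O(\alpha^{0.1})$. ∎

**Proposition 4.** *Fix $c_0\in(0,1)$ and $\Lambda>1$, and put $L_1=\lceil\log(1/\alpha)/\log\Lambda\rceil$. If $\alpha$ is small, then w.o.p. there is no time $t_0\in[\ell,e^{\chi N}]$ admitting a sequence $f$ with $f_t=0$ for $t<0$, $f_0=1$, $f_t\ge c_0\Lambda^t$ for $0\le t\le L_1$, and*

$$f_{t+1}+c_0f_t\le\sum_kK_k(t_0+t)f_{t-k}\qquad(0\le t<L_1). \tag{13}$$

*The sequence $f$ is allowed to depend on the whole trajectory.*

*Proof.* Suppose that $f$ exists. For small $\alpha$, the two error bounds in Lemma 3 give $|E_t|\le c_0^2\Lambda^t\le c_0f_t$ for all $t<L_1$.

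We show by induction that $G_t/f_t$ is nondecreasing for $t\ge0$. Assume this up to time $t$, and put $\lambda=G_t/f_t\ge1$. Then $G_{t-k}\le\lambda f_{t-k}$ for every $k\ge1$. Since $K_k\le0$ for $k\ge1$,

$$G_{t+1}\ge\lambda\sum_kK_k(t_0+t)f_{t-k}-|E_t|\ge\lambda f_{t+1}.$$

Therefore $G_{L_1}\ge f_{L_1}\ge c_0/\alpha$. This contradicts $|G_t|\le C\alpha^{-1/2}$. ∎

Taking $f_t=\Lambda^t$ for $t\ge0$ shows in particular that

$$\sum_kK_k(t)\Lambda^{-k}\ge\Lambda+c_0 \tag{14}$$

cannot hold for $L_1$ consecutive steps.

## 4 Results

### 4.1 Instability of spin-glass states at finite temperature

**Theorem 1.** *Let $T>0$ and $\varepsilon>0$, and suppose that*

$$\gamma\tau>2(1+\gamma)^3. \tag{15}$$

*There are $\delta,\alpha_0,C>0$ with the following property. Let $0<\alpha<\alpha_0$ and $L=\lceil C\log(1/\alpha)\rceil$. Then w.o.p., for every interval $I\subset[0,e^{\chi N}]$ of $L$ consecutive times:*

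*(a) Every unit vector $v\in\mathbb R^p$ with $\|v\|_\infty\le\delta$ satisfies*

$$\min_{t\in I}\,v\cdot M(t)<\varepsilon .$$

*(b) If also $T<(1+\gamma/2)^{-2}$, then $\max_{t\in I}|M(t)|\ge r_1$, where $r_1>0$ depends only on $T,\tau,U$.*

Part (a) holds for all $v$ at once, so $v$ may be the direction of the current state. A spin-glass state therefore loses its correlation with itself within $L$ steps. Part (b) shows that, at low temperature, the network cannot settle in the paramagnetic state instead. Condition (15) holds for $\gamma=0.5$ with $\tau=100$ or $\tau=40$, the values used in [5] and [8].

*Proof of (a).* Suppose that $v\cdot M(t)\ge\varepsilon$ throughout $I$. Put $w_t=v\cdot a(t)$ and $\delta'=\delta+\alpha^{1/3}$. Constants may now depend on $\varepsilon$, but not on $\delta$, $\alpha$ or $v$. Discard the first $\ell$ times of $I$ and the last one.

By Lemma 2(b) and (9), $v\cdot M(t+1)=A(a(t))w_t+O(\delta')$. For small $\delta'$, this gives $\varepsilon/(2\beta)\le w_t\le2$. By (11),

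$$w_{t+1}=\sum_kK_k(t)w_{t-k}+O(\delta'). \tag{16}$$

After $\ell$ further steps, all past values in (16) are positive. Then (8) gives

$$A(a(t))w_t\ge K_0(t)w_t\ge(1-O(\delta'))w_{t+1}.$$

Condition (15) says exactly that we can choose constants with

$$(1-\rho_1)^2<c_1<c_2<\frac U{2(1+\gamma)}.$$

Wait another $\ell$ steps, and call that time $0$. For small $\delta'$, the lower bound in (8) now yields

$$-K_k(t)\,w_{t-k}\ge c_2\rho_1^{k-1}w_{t-k+1}\qquad(t\ge0,\ 1\le k\le\ell). \tag{17}$$

We construct from $w$ a sequence forbidden by Proposition 4. Redefine $w_t=1$ for $t<-\ell$, which affects neither (16) nor (17) for $t\ge0$. Put $z_t=0$ for $t<0$ and $z_0=1$, and continue by

$$w_{t+1}(z_{t+1}-z_t)=D_t,\qquad D_t=c_1\sum_{k\ge1}\rho_1^{k-1}w_{t-k+1}(z_t-z_{t-k}). \tag{18}$$

The sequence $z_t$ is increasing for $t\ge0$.

Let $u_t=c_1\sum_{k\ge1}\rho_1^{k-1}w_{t-k+1}$, which is bounded above and below by positive constants. Shifting the summation index gives

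$$u_{t+1}=c_1w_{t+1}+\rho_1u_t,\qquad D_{t+1}=\rho_1D_t+u_{t+1}(z_{t+1}-z_t).$$

Consequently,

$$\frac{D_{t+1}}{D_t}=\Psi\!\left(\frac{u_t}{u_{t+1}}\right),\qquad \Psi(x)=\rho_1+\frac{c_1}{1-\rho_1x}. \tag{19}$$

The power series of $\Psi$ has positive coefficients. The weighted arithmetic–geometric mean inequality therefore gives $\Psi(x)\ge\Lambda x^\nu$ for $0<x<1/\rho_1$, where $\Lambda=\Psi(1)$ and $\nu=\Psi'(1)/\Psi(1)$. Moreover, $\Lambda>1$ because $c_1>(1-\rho_1)^2$.

The factors $(u_t/u_{t+1})^\nu$ telescope, so $D_t\ge c\Lambda^{t-s}D_s$ for $0\le s\le t$. Also $D_0=u_0$ and $D_t\le u_tz_t$. It follows that

$$c\Lambda^t\le z_t=1+\sum_{0\le s<t}\frac{D_s}{w_{s+1}}\le CD_t .$$

Finally, (16)–(18) give

$$
\begin{aligned}
\sum_kK_kw_{t-k}z_{t-k}-w_{t+1}z_{t+1}
&=z_t\Big(\sum_kK_kw_{t-k}-w_{t+1}\Big)+\sum_{k\ge1}|K_k|w_{t-k}(z_t-z_{t-k})-D_t\\
&\ge(c_2/c_1-1)D_t-C(\delta'+\rho_1^\ell)z_t\\
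&\ge cz_t,
\end{aligned}
$$

when $\delta$ and $\alpha$ are small. Thus $f_t=w_tz_t/w_0$ satisfies the conditions of Proposition 4 for a constant $c_0>0$. This is impossible if $L\ge3\ell+L_1+3$. ∎

*Proof of (b).* At the zero history, all $m_k$ equal $1/2$. Equations (5)–(7) then give

$$\sum_kK_k(0,\dots,0)=\beta(1+\gamma/2)^{-2}+O(\ell\rho^\ell),$$

and the leading term exceeds one. For $\Lambda>1$ we have $\sum_kK_k\Lambda^{-k}\ge\sum_kK_k$. By Lemma 1(a), there are therefore constants $r>0$, $\Lambda>1$ and $c_0>0$ such that (14) holds whenever $\|\mathbf a(t)\|\le r$. Hence $|a(t)|>r$ at some time in every interval of $\ell+L_1$ steps after time $\ell$.

To pass from $a$ to $M$, put $h=\eta\cdot a$. Use $\tanh x\ge x/(1+x)$ for $x\ge0$, the bound $\mathbb E|h|^3\le2|a|^3$, and the Cauchy–Schwarz inequality:

$$a\cdot\Phi_0(a)\ge\beta\,\mathbb E\frac{h^2}{1+\beta|h|}\ge\frac{\beta|a|^2}{1+2\beta|a|}.$$

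Lemma 2(b) now gives $|M(t+1)|\ge\beta r/(2+8\beta)$. ∎

Theorem 1 also restricts the states in which the network can rest. Suppose that $|M(t)-M_*|\le\varepsilon$ throughout $I$. Let $M'$ be obtained from $M_*$ by keeping only the coordinates of modulus at most $\varepsilon\delta$. If $|M'|\ge2\varepsilon$, then $v=M'/|M'|$ contradicts (a). Thus $M_*$ lies within $2\varepsilon$ of a mixture of at most $(2+\varepsilon)^2/(\varepsilon\delta)^2$ patterns. This number is independent of $N$ and $\alpha$.

### 4.2 Macroscopic behavior of spurious states

We now determine the motion for weak, slow depression. Let $Z$ be a standard Gaussian variable, and put

$$\Theta(r)=\mathbb E[Z\tanh(\beta rZ)].$$

This function is bounded, increasing and strictly concave on $[0,\infty)$, with $\Theta(0)=0$ and $\Theta'(0)=\beta$. For $T<1$ it has a unique positive fixed point $r_*$, and $\Theta'(r_*)<1$.

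**Theorem 2.** *Fix $0<T<1$ and $\kappa,\varepsilon,S>0$. Let $\gamma\tau=2\kappa$, and put*

$$\omega=\frac{\sqrt{\max(\kappa-1,0)}}{\tau}=\sqrt{\max\Big(\frac U2-\frac1{\tau^2},\,0\Big)} .$$

*For every sufficiently large $\tau$, there are $\alpha_0,C>0$ such that the following holds w.o.p. for $0<\alpha<\alpha_0$ and $L=\lceil C\log(1/\alpha)\rceil$. Whenever $L\le t\le e^{\chi N}$ and*

$$\|M(t')\|_\infty\le1/\tau\qquad\text{for }t-L\le t'\le t+S\tau,$$

*there are orthonormal vectors $n,n'\in\mathbb R^p$ with*

$$\big|M(t+k)-r_*(n\cos\omega k+n'\sin\omega k)\big|\le\varepsilon\qquad(0\le k\le S\tau). \tag{20}$$

*Proof.* In this proof, the constants in $O(\cdot)$ depend only on $\beta$ and $\kappa$. We choose $\alpha$ after $\tau$, so small that $\rho^\ell$ and all errors $\tilde O(\alpha^{1/2})$ are at most $\tau^{-2}$. We let $t$ run through the window on which the overlaps are small, starting $\ell$ steps after its beginning.

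*Step 1: expansion.* Since $1-x_i\le\gamma=2\kappa/\tau$, we have $|a(t)-M(t)|=O(\tau^{-1})$. Thus $\|a(t)\|_\infty=O(\tau^{-1})$, and (9) gives $|R|=O(\tau^{-2})$.

Put $r_t=|a(t)|$. Replace the coordinates of $\eta$ one at a time by Gaussian variables. The first three moments agree, so the total error in $A(a)$ is $O(\sum_\mu(a^\mu)^4)$. Gaussian integration by parts then gives

$$A(a(t))=\Theta(r_t)/r_t+O(\tau^{-2}),$$

where the ratio is read as $\beta$ at $r_t=0$.

From (5), $1-X_0=U\sum_{k\ge1}\rho^{k-1}m_k+O(\gamma^2)$. By the symmetry used in (8),

$$K_0(t)=(1-\kappa/\tau)A(a(t))+O(\tau^{-2}).$$

The two bounds on $-K_k$ in (8) differ by $O(\gamma^2)$ after summation over $k$. Therefore (11) becomes

$$a(t+1)=K_0(t)a(t)-\frac{\kappa r_*}{\tau}u_t+O(\tau^{-2}),\qquad u_t=\frac1{\tau r_*}\sum_{k=1}^\ell\rho^{k-1}A(a(t-k))\,a(t-k). \tag{21}$$

Here $|u_t|=O(1)$, and

$$u_{t+1}=\rho u_t+\frac{A(a(t))\,a(t)}{\tau r_*}+O(\tau^{-2}). \tag{22}$$

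*Step 2: the radius.* Equation (21) gives $r_{t+1}=\Theta(r_t)+O(\tau^{-1})$. Fix $r_0\in(0,r_*)$. If $r_t\le r_0$, then

$$\sum_kK_k(t)\ge\Theta(r_0)/r_0-O(\tau^{-1}).$$

Since $\Theta(r_0)>r_0$, this implies (14) for suitable $\Lambda$ and $c_0$. By Proposition 4, the radius exceeds $r_0$ within $L_1$ steps.

By concavity, $|\Theta(r)-r_*|\le\vartheta|r-r_*|$ on $[r_0,2]$ for some $\vartheta<1$. So the radius remains in $[r_0,2]$, and after $O(\log\tau)$ steps it stays equal to $r_*+O(\tau^{-1})$. After $\ell$ more steps, $A(a(t-k))=1+O(\tau^{-1})$ for all $k\le\ell$.

Put $n_t=a(t)/r_t$ and $B_t=n_t\cdot u_t$. Equations (21) and (22) give

$$n_{t+1}=n_t-\frac\kappa\tau(u_t-B_tn_t)+O(\tau^{-2}),\qquad u_{t+1}=u_t+\frac1\tau(n_t-u_t)+O(\tau^{-2}), \tag{23}$$

$$r_{t+1}=K_0(t)r_t-\frac{\kappa r_*}\tau B_t+O(\tau^{-2}),\qquad K_0(t)r_t=\Big(1-\frac\kappa\tau\Big)\Theta(r_t)+O(\tau^{-2}).$$

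Since $B_{t+1}-B_t=O(\tau^{-1})$ and $\Theta'(r_*)<1$, successive increments of $r_t$ contract up to an error $O(\tau^{-2})$. After $O(\log\tau)$ further steps, $r_{t+1}-r_t=O(\tau^{-2})$. Hence

$$K_0(t)=1+\kappa B_t/\tau+O(\tau^{-2}). \tag{24}$$

*Step 3: the direction.* Equation (23) is an Euler scheme, with step $1/\tau$ and local error $O(\tau^{-2})$, for

$$\dot n=V,\qquad \dot u=n-u,\qquad V=-\kappa\big(u-(n\cdot u)n\big),\qquad |n|=1.$$

All Lipschitz bounds are independent of $p$. Set $d=\kappa\,n\cdot u-1$ and $q=|V|^2$. Differentiation gives

$$\dot V=d\,V-q\,n, \tag{25}$$

$$\dot d=\kappa-1-d-q,\qquad \dot q=2dq. \tag{26}$$

If $\kappa>1$, the function $H=d^2+q-(\kappa-1)\log q$ satisfies $\dot H=-2d^2$. Its sublevel sets are compact in $\{q>0\}$. By LaSalle's principle, $(d,q)=(0,\kappa-1)$ is asymptotically stable and attracts all of $\{q>0\}$.

If $\kappa\le1$, the function $H=(d-\kappa+1)^2+q$ satisfies

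$$\dot H=-2(d-\kappa+1)^2+2(\kappa-1)q\le0.$$

By the same principle, $(\kappa-1,0)$ is asymptotically stable and attracts all of $\{q\ge0\}$.

In both cases, convergence is uniform on compact subsets of the basin. The discrete variables $(d_t,q_t)$ follow (26) with error $O(\tau^{-1})$ over any fixed multiple of $\tau$ steps. Apply this on consecutive blocks of time. For large $\tau$, a discrete trajectory that meets a given compact subset of the basin enters any prescribed neighborhood of the equilibrium within a fixed multiple of $\tau$ steps, and stays there.

*Step 4: leaving the frozen state.* For $\kappa>1$, we must still show that $q_t$ does not remain near zero. Put

$$\nu=\frac{\kappa-1}2,\qquad q_0=\frac{\nu^2}{4(1+\nu)},\qquad \Lambda=1+\frac\nu\tau .$$

If $q_t\le q_0$ throughout a long interval, the Euler scheme for $d$ gives $d_t\ge\kappa-1-2q_0$ after $O(\tau)$ steps. By (8) and (24),

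$$\sum_kK_k(t)\Lambda^{-k}-\Lambda\ge\frac1\tau\Big(1+d_t-\frac\kappa{1+\nu}-\nu\Big)-O(\tau^{-2})\ge\frac{2q_0}\tau-O(\tau^{-2}).$$

This is (14). By Proposition 4, $q_t>q_0$ occurs within a constant multiple of $\log(1/\alpha)$ steps, the constant depending on $\tau$. Step 3 then applies.

*Step 5: the circle.* Choose $C$ so that $L$ exceeds the sum of the waiting times above. For $\kappa>1$, the pair $(d,q)$ is from then on as close as we wish to $(0,\kappa-1)$. By (25), over $S\tau$ steps the direction follows $\ddot n=-(\kappa-1)n$, with initial velocity orthogonal to $n$ and of length close to $\sqrt{\kappa-1}$. For $\kappa\le1$, the speed $\sqrt q$ is as small as we wish. Since $M(t)=r_*n_t+O(\tau^{-1})$, both cases give (20). ∎

The period $2\pi/\sqrt{U/2-\tau^{-2}}$ does not depend on the temperature. It decreases with $U$ and becomes insensitive to $\tau$ for large $\tau$. Both trends were reported in [8]. For $U=0.0125$ and $\tau=40$, the formula gives 84 steps, while 108 were measured. That simulation used $\gamma=0.5$, $\alpha=0.03$ and a slightly different definition of the field, so the comparison is only indicative.

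### 4.3 Failed recall and successful recall

When the network starts with no information about the patterns, the hypotheses on the overlaps can be removed.

**Theorem 3.** *Suppose that the initial state is independent of the patterns. Then, for each fixed $t$, both $\|M(t)\|_\infty$ and $\|a(t)\|_\infty$ tend to zero in probability as $N\to\infty$. Moreover, for fixed times and sufficiently small $\alpha$, the following hold with probability tending to one.*

*(a) Assume (15) and $T<(1+\gamma/2)^{-2}$, and take $\varepsilon,L,r_1$ as in Theorem 1. Each interval of $L$ steps contains a time $t$ with $|M(t)|\ge r_1$. It is followed within $L$ steps by a time $t'$ with $M(t)\cdot M(t')<\varepsilon|M(t)|$.*

*(b) For the parameters of Theorem 2, the conclusion (20) holds at each $t\ge L$.*

*(c) For the parameters of Theorem 2 with $\kappa<1$, and each $t\ge\log^3(1/\alpha)$,*

$$|M(t+k)-M(t)|\le\varepsilon\qquad(0\le k\le\alpha^{-1/3}).$$

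*Proof.* The first assertion is proved in Appendix B. Part (a) follows from Theorem 1 with $v=M(t)/|M(t)|$, and part (b) follows from Theorem 2.

For (c), consider times after Step 2 of the previous proof, and put $\phi_t=|n_{t+1}-n_t|$. Project (11) onto the orthogonal complement of $n_t$. The projection of $a(t+1)$ has length $(1+O(\tau^{-1}))r_*\phi_t$. That of $a(t-k)$ has length at most $r_{t-k}\sum_{j=1}^k\phi_{t-j}$. The remainder $R$ tends to zero by (9). Finally, (8) gives $\sum_kk|K_k|\le\kappa+O(\tau^{-1})$. Hence

$$\phi_t\le\big(\kappa+O(\tau^{-1})\big)\max_{1\le j\le\ell}\phi_{t-j}+\tilde O(\alpha^{1/2}).$$

For large $\tau$, the factor is less than one. After $O(\ell\log(1/\alpha))$ steps, we therefore have $\phi_t=\tilde O(\alpha^{1/2})$. Sum over $\alpha^{-1/3}$ steps and use $M(t)=r_*n_t+O(\tau^{-1})$. ∎

In case (c), the spread-out direction $v=M(t)/|M(t)|$ keeps an overlap close to $r_*$ for far longer than $\log(1/\alpha)$ steps. Since $\kappa<1$ is arbitrary and $\gamma\to0$ as $\tau\to\infty$, **the constant 2 in (15) cannot be replaced by a smaller one.**

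Memory states behave differently. Let $e_1$ be the first coordinate vector of $\mathbb R^p$.

**Theorem 4.** *Suppose that some $\lambda>0$ satisfies*

$$\frac{g(\lambda)}{1+\gamma}-g(-\lambda)>\lambda,\qquad (2+\gamma)\,g'(\lambda)<1. \tag{27}$$

*Cue the network by clamping $h_i(t)=\xi_i^1$ for $0\le t\le\ell$, and then let it run freely. For every $\varepsilon>0$ there is $C$ such that, for all sufficiently small $\alpha$, there is $m_*\ge\tanh\beta\lambda$ for which w.o.p.*

$$|M(t)-m_*e_1|\le\varepsilon\qquad\big(C\log(1/\alpha)\le t\le e^{\chi N}\big).$$

The proof is in Appendix C. For any $\gamma$, condition (27) holds at low temperature with $\lambda=1/(2+2\gamma)$. For any $T<1$, it holds for small $\gamma$, with $\lambda$ slightly below the positive solution of $m=\tanh\beta m$. Resting memories therefore coexist with the oscillation of Theorem 3(a) at low temperature, and with the rotation of Theorem 2 at every $T<1$.

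## 5 Conclusion

We have analyzed the stochastic associative memory model with synaptic depression, for uncorrelated patterns at small extensive load. Under $\gamma\tau>2(1+\gamma)^3$, the network cannot remain in a spin-glass state at any positive temperature. For weak, slow depression and $T<1$, the spurious states start to rotate at $\gamma\tau=2$, with angular frequency $\sqrt{U/2-\tau^{-2}}$, while cued memories remain at rest. In this regime, the theorems establish the dynamical distinction between recall and failure that was observed in [8].

Several questions remain. Our bound on the load is not explicit, and mixtures of boundedly many patterns are not excluded as resting states. The circular shape of the orbit is proved only for weak depression. We have shown that the rotation continues as long as the overlaps are small, and that they are small at every fixed time when the initial state is independent of the patterns. Whether the rotating network finds a memory at times growing with $N$ is open. So is the extension to the correlated patterns of [5].

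## Appendix A. Uniform estimates

We use the Hoeffding and Chernoff bounds and the following standard results [18, 19]. Constants in this list are absolute, or depend only on the stated bounds.

- With probability at least $1-2e^{-p}$, $\|\Xi\|\le\sqrt N+C\sqrt p$.
- *Bernstein's inequality.* Suppose that $Z_1,\dots,Z_N$ are i.i.d. and $\mathbb E|Z_1|^n\le n!\,C^n\sigma$ for all $n\ge2$. Then their average differs from its mean by at most $C'(\sqrt{\sigma H}+H)$, with probability at least $1-2e^{-NH}$.
- *Hanson–Wright inequality.* If $Z$ has independent, centered, uniformly bounded coordinates, then
$$\mathrm{Prob}\big[|Z^{\mathsf T}QZ-\mathbb EZ^{\mathsf T}QZ|>s\big]\le2\exp\big[-c\min\big(s^2/\|Q\|_{\rm HS}^2,\ s/\|Q\|\big)\big].$$

*Proof of Lemma 2.* The first result gives $\|\Xi\|\le2\sqrt N$ w.o.p. for small $\alpha$. Take an $\alpha^2$-net $\mathcal N$ of the set of histories, with

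$$\log|\mathcal N|\le(\ell+1)p\log(6/\alpha^2).$$

Take also a $1/2$-net of the unit sphere of $\mathbb R^p$ with at most $5^p$ points. We can choose $H=\tilde O(\alpha)$ so that $e^{NH/2}\ge5^p|\mathcal N|^2(\ell+1)$.

*Estimates on the net.* For a unit vector $v$, we have $\mathbb E(v\cdot\xi_i)^{2n}\le2^nn!$. Apply Bernstein's inequality with $\sigma=1$ to $(v\cdot\xi_i)Y(b_i)$. A union bound gives $|W_t|=\tilde O(\alpha^{1/2})$ on $\mathcal N$.

The same argument applies with $Y$ replaced by $2m_0-1$. It also applies to the bounded summands in (c), whose mean is $K_k$ because $Y$ is affine in each variable.

For two net points at distance at most $2\alpha^{0.4}$, the bit strings $b_i$ and $b_i'$ differ with probability at most $C\ell\alpha^{0.4}$. By the Cauchy–Schwarz inequality, $(v\cdot\xi_i)(Y(b_i)-Y(b_i'))$ satisfies the moment condition with $\sigma=\tilde O(\alpha^{0.2})$. This gives the bound $\tilde O(\alpha^{0.6})$ for all such pairs.

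*Small sets of neurons.* For fixed $\alpha\le\phi\le1/2$, w.o.p.

$$\Big|\frac1N\sum_ic_i\xi_i\Big|\le C\phi\sqrt{\log(1/\phi)} \tag{28}$$

for all $c\in[-1,1]^N$ with at most $\phi N$ nonzero entries. By convexity, it suffices to consider $c_i\in\{0,\pm1\}$. There are at most $\exp(C\phi N\log(1/\phi))$ such vectors. For each of them and each unit vector $v$, the sum $\sum_ic_i\,v\cdot\xi_i$ is sub-Gaussian with variance at most $\phi N$. Hoeffding's inequality and a union bound give (28).

*Passing from the net to all histories.* Let $\mathbf a^\circ$ be a net point within $\alpha^2$ of $\mathbf a$. Call neuron $i$ exceptional if, for some $k$,

$$|\xi_i\cdot(a_k-a_k^\circ)|>\alpha\qquad\text{or}\qquad|\theta_i(t-k)-\xi_i\cdot a_k^\circ|\le2\alpha .$$

Since $\|\Xi\|\le2\sqrt N$, at most $4(\ell+1)\alpha^2N$ neurons satisfy the first condition. For a fixed net point, the number satisfying the second is binomial with mean at most $2\beta\alpha(\ell+1)N$. By the Chernoff bound, w.o.p. it is $\tilde O(\alpha)N$ for all net points.

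A non-exceptional neuron has the same bits for $\mathbf a$, for $\mathbf a^\circ$, and for any fields within $\alpha$ of the values $\xi_i\cdot a_k$. By (28), the exceptional neurons contribute $\tilde O(\alpha)$ to each vector average. They also contribute $\tilde O(\alpha)$ to the scalar average in (c).

The remaining dependence on the history, in $\Phi$, $\Phi_0$, $K_k$ and the smooth factors in (c), is Lipschitz and contributes $O(\alpha^2)$. The truncation (5) contributes $O(\alpha^2)$ as well. This proves (a), (b) and (c). ∎

## Appendix B. Overlaps for an initial state independent of the patterns

Fix $t_1$. For each $\mu$, consider a primed network with the same initial state and thresholds, but with pattern $\mu$ removed from the Hebbian sum. Its trajectory is independent of $\xi^\mu$. By Hoeffding's inequality and a union bound, with probability tending to one,

$$\Big|\frac1N\sum_i\xi_i^\mu y_i'(t)\Big|\le N^{-1/4},\qquad \Big|\frac1N\sum_i\xi_i^\mu(2s_i'(t)-1)\Big|\le N^{-1/4} \tag{29}$$

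for all $\mu$ and all $t\le t_1$.

Let $\|\cdot\|_N$ be the root-mean-square norm on $\mathbb R^N$. W.o.p. the coupling matrix, with zero diagonal, has norm at most 4. Hence

$$\|h(t)-h'(t)\|_N\le4\|y(t)-y'(t)\|_N+2N^{-1/4}.$$

Given the past, the events $s_i(t+1)\ne s_i'(t+1)$ are independent, with probabilities at most $\frac\beta2|h_i(t)-h_i'(t)|$. So, except with probability $e^{-2\sqrt N}$,

$$\|s(t+1)-s'(t+1)\|_N^2\le\tfrac\beta2\|h(t)-h'(t)\|_N+N^{-1/4}.$$

Equation (3) also gives

$$\|x(t+1)-x'(t+1)\|_N\le\|x(t)-x'(t)\|_N+\|s(t)-s'(t)\|_N .$$

By induction on $t\le t_1$, all these differences tend to zero in probability, uniformly in $\mu$. Together with (29), this proves the first assertion of Theorem 3. ∎

## Appendix C. Stability of memory patterns

Write $a=a^1e_1+a^\perp$. First consider a history on the axis, with $a_k^\perp=0$ and $a_k^1\ge\lambda$ for all $k$. By (5), (8) and (27), we have $\Phi^\perp=0$ and

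$$1\ge\Phi^1\ge\frac{g(\lambda)}{1+\gamma}-g(-\lambda)>\lambda,\qquad \sum_k|K_k|\le\vartheta:=(2+\gamma)g'(\lambda)<1 .$$

Moreover, $\partial\Phi^1/\partial a_k^1=K_k$. Thus $\Phi^1$ is a contraction on these histories. Let $\lambda_*\in[\lambda,1]$ be its fixed point among constant histories.

Now suppose that $a_k^1\ge\lambda$ and $|a_k^\perp|\le\varepsilon'$ for all $k$. By Lemma 1,

$$|\Phi^\perp|\le(\vartheta+C\varepsilon')\varepsilon'+C\varepsilon'^3,$$

and $\Phi^1$ differs by at most $C\varepsilon'$ from its value at the history projected onto the axis. Choose $\varepsilon'$ small, and then $\alpha$ small. Lemma 2 shows that $a(t+1)$ again satisfies $a^1\ge\lambda$ and $|a^\perp|\le\varepsilon'$.

Lemma 2(b) uses only the fields, so it applies with $e_1$ in place of $a(t)$ at the clamped times. The clamped history satisfies both conditions, since (27) implies $\lambda<1$. By induction, the conditions hold w.o.p. up to time $e^{\chi N}$. Throughout this period,

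$$|a^1(t+1)-\lambda_*|\le\vartheta\max_{k\le\ell}|a^1(t-k)-\lambda_*|+C\varepsilon' .$$

After $O(\ell\log(1/\varepsilon'))$ steps, $|a(t)-\lambda_*e_1|\le C\varepsilon'$. Lemma 2(b) then gives $|M(t+1)-\tanh(\beta\lambda_*)e_1|\le C\varepsilon'$. This proves Theorem 4 with $m_*=\tanh\beta\lambda_*$. ∎
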